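# On the Limits of Pruning with the MDL Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that enumerate the $k$-best Bayesian network structures rely on a limit on the number of parents per variable. For the MDL score, the best known limit that holds for all datasets of $N$ examples grows as $\log_2 k$. We give a new limit, and prove that for large $N$ and every $k$ it is within two parents of the best possible one. For most $N$, it is within one parent. Up to an additive constant, the best possible limit is

$$\max\Big\{\log_2\Big[\frac{N}{\log_2 N}\Big(1+\frac{\log_2 k}{\log_2 N}\Big)\Big],\ \ \sqrt{2\log_2 k}-\tfrac12\log_2\log_2 k\Big\}.$$

We also determine the best limit, up to an additive constant, when the variables have bounded cardinality. Our limit uses only $N$ and $k$, yet it improves on 15 of the 21 data-dependent limits previously reported on benchmarks, and matches the other six.

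**Keywords:** Bayesian networks, structure learning, $k$-best enumeration

## 1. Introduction

A common way to learn a Bayesian network is to search for the directed acyclic graph (DAG) with the best score on a dataset. Many DAGs may score almost equally well, so it is often more informative to list the $k$ best (Tian et al., 2010; Chen et al., 2015). The cost of doing so depends heavily on how many parents a variable is allowed to have.

For the MDL score and $N$ examples, about $\log_2(N/\log_2 N)$ parents suffice for one optimal DAG (Suzuki, 1996; Tian, 2000; de Campos & Ji, 2011). Chen, Darwiche and Choi (2018) extended this bound to the $k$-best DAGs. They showed that a DAG with a very large family is no better than many of its own subgraphs. A sparse DAG has few subgraphs, however, so in the worst case their bound grows as $\log_2 k$.

In this paper, we compare a DAG with structures in which edges are also added and reversed. A sufficiently costly family with $m$ parents then yields about $2^{m^2/2}$ better DAGs, where deletions guarantee only about $2^m$. This lowers the dependence on $k$ to $\sqrt{2\log_2 k}$. For $k$ polynomial in $N$, the earlier worst-case bound can be any constant multiple of the classical one, whereas ours exceeds it by only a constant number of parents. We then construct datasets showing that, for large $N$, no bound in terms of $N$ and $k$ can improve on ours by more than two parents.

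Section 2 fixes notation and reviews earlier bounds. Section 3 presents the new bounds and their optimality. Section 4 gives a numerical comparison, and Section 5 concludes. All proofs appear in the Appendix.

## 2. Technical Preliminaries and Related Work

We follow the notation of Chen et al. (2018). A variable $X$ has $|X|\ge2$ values, and a set $\mathbf U$ has $|\mathbf U|$ variables. A variable $X$ together with its parents $\mathbf U$ is the family $X\mathbf U$. Logarithms are in base 2.

### 2.1. Scoring and Enumerating Structures

For a complete dataset of $N\ge2$ examples, the MDL score of a DAG $G$ is

$$\mathsf{MDL}(G)=\sum_{X\mathbf U}\big[H(X|\mathbf U)+c\cdot K(X|\mathbf U)\big],\qquad K(X|\mathbf U)=(|X|-1)\prod_{U\in\mathbf U}|U|.$$

Here $c=\frac12\log N$, and $H(X|\mathbf U)$ is $N$ times the empirical conditional entropy, so that $0\le H(X|\mathbf U)\le N\log|X|$. Lower scores are better. We write

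$$\ell=\log\frac Nc,\qquad t_m=\frac{c\,2^m}{N}=2^{m-\ell}.$$

Thus $t_m$ is the penalty of a binary family with $m$ parents, in units of $N$.

A *$k$-best list* consists of $k$ DAGs of smallest score, with ties broken arbitrarily. If there are fewer than $k$ DAGs, it consists of all of them. One DAG *beats* another if its score is strictly smaller. The *rank* of $G$ is the number of DAGs whose score is at most that of $G$. A DAG beaten by $k$ others is in no $k$-best list, and a DAG of rank at most $k$ is in every such list.

Let $d^*(N,k)$ be the least $d$ such that every dataset of $N$ examples has a $k$-best list in which no variable has more than $d$ parents. This is the best possible bound in terms of $N$ and $k$. Define $d^*_\rho(N,k)$ in the same way for datasets whose variables have at most $\rho$ values.

Finally, let $a_n$ be the number of DAGs on $n$ labeled nodes. Robinson (1973) and Stanley (1973) showed that $a_n=\Theta\big(n!\,2^{\binom n2}\omega^{-n}\big)$, where $\omega\approx1.488$.

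### 2.2. Bounding Parent Sets with the MDL Score

The classical bound for $k=1$ is $\ell+O(1)$. The main result of Chen et al. (their Theorem 6 and Corollary 2) can be stated as follows.

**Theorem 1** (Chen et al., 2018). *Let a DAG $G$ have a family $X\mathbf U$, and families $Y\mathbf V$ for the variables in a set $\mathbf Y$ not containing $X$. Let $\alpha\ge1$ satisfy $\log|Y|\le\alpha(|X|-1)$ for all $Y\in\mathbf Y$, and put $d(\mathbf Y)=\lfloor \ell+1+\log(\alpha(|\mathbf Y|+1))\rfloor$. If $|\mathbf U|>d(\mathbf Y)$, then at least*

$$\big(2^{d(\mathbf Y)+1}-1\big)\prod_{Y\mathbf V:\,Y\in\mathbf Y}2^{|\mathbf V|}\tag{1}$$

*proper subgraphs of $G$ score no worse than $G$.*

Their Algorithm 2 searches over variable orderings for sets $\mathbf Y$ that make (1) at least $k$. The sets $\mathbf V$ may all be empty, so the guarantee that holds for every dataset is

$$d^*(N,k)\le\max\{\lfloor\ell\rfloor+1,\ \lceil\log(k+1)\rceil-1\}.\tag{2}$$

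Other work addresses related questions. For a single optimal DAG, de Campos et al. (2018) sharpen MDL pruning using empirical entropies, and Correia et al. (2020) treat the BDeu score. Liao et al. (2019, 2020) enumerate all DAGs within a given score gap $\epsilon$ of the optimum, and obtain the limit $\lceil\log(N+\epsilon)\rceil$. Applying it to a $k$-best list requires a bound on the gap of the $k$-th DAG. We know of no earlier improvement of (2), and of no earlier lower bound for general $k$.

## 3. Pruning Parent Sets by Adding and Reversing Edges

We keep the central idea of Theorem 1, which is that the penalty of one large family can pay for changes to other families. We spend this penalty in two new ways, and then show that each is essentially optimal in its setting.

### 3.1. Pruning with Rewiring

Suppose $X$ has $m$ parents. List them in topological order, followed by $X$. We discard the parent sets of the last $s$ variables in this list, and choose new ones from within the list.

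Formally, for $1\le s\le m+1$, an *$(m,s)$-pattern* is a DAG $F$ on nodes $1,\dots,m+1$ in which only the last $s$ nodes may have parents. If node $i$ has $j_i$ parents, the weight of $F$ is

$$\mathrm{wt}(F)=2^{j_{m+1}}+2\sum_{i=m+2-s}^{m}2^{j_i}.$$

Define

$$B(N,m)=\max_{s}\ \#\big\{(m,s)\text{-patterns }F:\ \mathrm{wt}(F)<2^m-sN/c\big\},$$

$$D(N,k)=\max\{m\ge0: B(N,m)<k\}.$$

**Theorem 2.** *For any dataset of $N$ examples, a DAG in which some variable has at least $m$ parents is beaten by at least $B(N,m)$ DAGs. Hence no variable has more than $D(N,k)$ parents in any $k$-best list.*

The theorem makes no assumption on the cardinalities or on the other families.

For example, let $N=1{,}024$. Bound (2) allows a limit of 8 parents for $k\le511$. With $m=9$ and $s=2$, a pattern is counted if its weight is below $102.4$. Let nodes 9 and 10 each choose at most five lower-numbered parents. The weight is then at most 96, and there are $219\cdot382$ choices. The same limit therefore holds for $k\le83{,}658$.

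For larger $m$ there is a closed form. Put $\phi(m,s)=sm-\binom s2$. This is the number of pairs, among $m+1$ nodes, that meet a given set of $s$ nodes.

**Corollary 1.** *If $m\ge30$, $1\le s\le m+1$ and $s\le(1-\frac1m)\,t_m$, then*

$$B(N,m)\ \ge\ \tfrac12\,a_s\,2^{s(m+1-s)}\ \ge\ 2^{\phi(m,s)-1}.$$

For large $N$, our bound is also at least as strong as the data-dependent bound of Theorem 1 over a wide range of $k$.

**Corollary 2.** *The bound $D(N,k)$ never exceeds the right side of (2). Moreover, suppose that $\ell\ge30$ and $k\le2^{\ell^2/2}$. If the count (1) is at least $k$, and each $|\mathbf V|\le d(\mathbf Y)+1$, then $D(N,k)\le d(\mathbf Y)$.*

Algorithm 2 of Chen et al. uses only score-optimal sets $\mathbf V$. These have at most $\ell+1$ members, so they meet the size condition.

### 3.2. Pruning with Reordering

Rewiring a variable may forfeit all of its fit to the data. With small cardinalities there is a cheaper option. Take the first $j$ variables in a topological order. Each of the $j!$ complete DAGs on them fits at least as well as the current structure. Deleting $r$ random parents from every variable of a random complete DAG then loses, on average, no more than the entropy of $r$ variables in total.

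**Theorem 3.** *Suppose every variable has at most $\rho$ values. Let integers $0\le r<j\le m$ and $0\le p\le m$ satisfy*

$$\Delta:=c\,(2^m-2^p-\rho^j+1)-N\ >\ rN\log\rho .$$

*If some variable has at least $m$ parents in $G$, then the number of DAGs that beat $G$ is at least*

$$\Big(1-\frac{rN\log\rho}{\Delta}\Big)\cdot\frac{j!}{(r+1)!}\prod_{i=r+1}^{j-1}\binom ir\cdot\sum_{i=0}^p\binom mi .$$

**Corollary 3.** *For binary variables, the limit $d=\lfloor\log\frac{2N}c\rfloor$ holds in every $k$-best list with $k\le(2^{d+1}-d-2)\,(d-1)!$.*

Corollary 1 of Chen et al. gives this limit for $k\le2^{d+1}-1$, which is of order $N/\log N$. Our range is $N^{(1-o(1))\log\log N}$. For $N=1{,}024$, it extends from 511 to 2,530,080.

### 3.3. The Limits of Pruning

We now show that Theorem 2 leaves almost no room for improvement.

**Theorem 4.** *Fix $0<\delta<\frac12$ and a non-integer $\kappa>0$. The following hold for all sufficiently large $N$.*

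1. *For every $k\ge1$, we have $D(N,k)-2\le d^*(N,k)\le D(N,k)$.*
2. *If $\ell$ is at distance at least $\delta$ from every integer, then $d^*(N,k)\ge D(N,k)-1$ for every $k\ge1$.*
3. *For $k=\lceil N^\kappa\rceil$,*

$$\big\lfloor\ell+\log(\lceil\kappa\rceil-\delta)\big\rfloor\le d^*(N,k)\le D(N,k)\le\big\lfloor\ell+\log(\lceil\kappa\rceil+\delta)\big\rfloor .$$

Part 3 determines $d^*$ exactly unless $\ell+\log\lceil\kappa\rceil$ is close to an integer. For $\kappa>1$, bound (2) is larger by a factor that tends to $\kappa$.

The main construction uses one many-valued variable that determines all the others, so that changing any of their families is expensive. Large cardinalities are necessary here: by part 3, the limit in Corollary 3 fails for general data already at $k=\lceil N^{4.5}\rceil$. A second construction handles binary data, and gives both worst cases in closed form.

**Theorem 5.** *Fix $\rho\ge2$, and let $\nu(k)=\sqrt{2\log k}-\frac12\log\log k$. For all sufficiently large $N$ and all $k\ge2$,*

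$$d^*(N,k)=\max\Big\{\ell+\log\Big(1+\frac{\log k}{\ell}\Big),\ \nu(k)\Big\}+O(1),$$

$$d^*_\rho(N,k)=\max\Big\{\ell+\log\Big(1+\frac{\log k}{\ell\,\log(2+\ell^2/\log k)}\Big),\ \nu(k)\Big\}+O(1).$$

*The first error term is bounded by an absolute constant, and the second by a constant depending only on $\rho$.*

## 4. Numerical Comparison

Table 1 compares Theorem 2 with the limits that Chen et al. (2018, Table 1) computed from the data using their Algorithm 2.

| benchmark | $N$ | 10-best | 100-best | 1,000-best |
|---|---|---|---|---|
| hepatitis | 126 | 6 / **5** | 6 / 6 | 7 / **6** |
| imports | 205 | 6 / **5** | 6 / 6 | 7 / **6** |
| parkinsons | 195 | 6 / **5** | 6 / 6 | 8 / **6** |
| sensors | 5456 | 10 / **9** | 10 / **9** | 10 / 10 |
| autos | 159 | 6 / **5** | 6 / 6 | 8 / **6** |
| horse | 300 | 7 / **6** | 7 / **6** | 8 / **7** |
| flag | 194 | 6 / **5** | 6 / 6 | 7 / **6** |

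*Table 1: Limits on the number of parents, as reported by Chen et al. / as certified by Theorem 2.*

Our entries can be checked by hand. Patterns with $s\le2$ whose edges all point to higher-numbered nodes give

$$B(N,m)\ge\max\Bigg\{\sum_{2^i<2^m-N/c}\binom mi,\ \ \sum_{2^i+2^{j+1}<2^m-2N/c}\binom mi\binom{m-1}j\Bigg\}.$$

- For the five datasets with $N\le205$, we have $N/c<53.4$, so $B(N,6)\ge42$ and $B(N,7)\ge2{,}233$.
- For horse, $N/c<73$, so $B(N,7)\ge120$ and $B(N,8)\ge26{,}280$.
- For sensors, $N/c<880$, so $B(N,10)\ge968$ and $B(N,11)\ge2{,}047$.

Small changes in the limit matter. On the 26 variables of autos, a limit of 8 leaves 1,807,781 parent sets per variable, and a limit of 6 leaves 245,506. We have not measured the effect on running times.

## 5. Conclusion

We bounded the number of parents in the $k$-best MDL structures by counting better DAGs that need not be subgraphs. For large $N$, the resulting limit is within two parents of the best one expressible in $N$ and $k$. For bounded cardinalities, we determined the best limit up to an additive constant. Any substantial further gain must use more information, such as the number of variables or the observed counts.

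## Appendix A. Proofs

### A.1. Upper Bounds

**Proof of Theorem 2.** Adding an isolated first node turns an $(m,s)$-pattern into an $(m+1,s)$-pattern of the same weight. Thus $B(N,m)$ is nondecreasing in $m$. We may therefore assume that $G$ has a family $X\mathbf U$ with exactly $m$ parents.

Fix a topological order of $G$. Let $Y_1,\dots,Y_m$ be the parents in this order, let $Y_{m+1}=X$, and let $\mathbf S$ consist of the last $s$ of these variables. Given an $(m,s)$-pattern $F$, identify node $i$ with $Y_i$. Form $G_F$ from $G$ by replacing the parent sets of the variables in $\mathbf S$ with those in $F$. Distinct patterns give distinct graphs.

Each $G_F$ is acyclic, because it has the following topological order. First take the original order up to $Y_{m+1-s}$, or nothing if $s=m+1$. Then take $\mathbf S$ in a topological order of $F$. Finally take the remaining variables in their original order.

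Put $\lambda_i=|Y_i|/2$ for $i\le m$, and $\lambda_{m+1}=|X|-1$. Let $\lambda=\prod_i\lambda_i$, so that $K(X|\mathbf U)=\lambda2^m$. Since every $\lambda_i\ge1$, we have $\sum_i(\lambda_i-1)\le\lambda-1$. Also $\log|Y_i|\le|Y_i|-1\le1+2(\lambda_i-1)$. For $s\ge2$, these give

$$\sum_{Y\in\mathbf S}\log|Y|\le s+2(\lambda-1)\le s\lambda .$$

For $s=1$, the sum is $\log|X|\le\lambda$. In both cases, the new entropy terms total at most $s\lambda N$.

If $X$ receives $j$ parents, it loses $m-j$ parents, so its new complexity is at most $\lambda2^j$. If another variable receives $j$ parents, its family omits $m-j$ of the $Y_i$. As $\prod_i|Y_i|\le2\lambda2^m$, its new complexity is at most $2\lambda2^j$.

Hence, if $\mathrm{wt}(F)<2^m-sN/c$, the new local scores total at most

$$\lambda\big(sN+c\cdot\mathrm{wt}(F)\big)<\lambda c\,2^m=c\cdot K(X|\mathbf U).$$

The old local scores total at least $c\cdot K(X|\mathbf U)$, so $G_F$ beats $G$.

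Finally, the $(m,1)$-patterns with fewer than $m$ edges have weight at most $2^{m-1}$. Thus

$$B(N,m)\ge2^m-1\quad\text{whenever }t_m>2.\tag{A.1}$$

Together with $B(N,0)=0$, this shows that $D(N,k)$ is well defined. □

**Proof of Corollary 1.** There are $a_s2^{s(m+1-s)}$ patterns, and $a_s\ge2^{\binom s2}$. Choose a pattern uniformly at random. Patterns are closed under edge deletion, so any given $u$ edges are all present with probability at most $2^{-u}$. Since $2^{j_i}$ counts the subsets of the parents of node $i$,

$$\mathbb E\,2^{j_i}\le\sum_u\binom mu2^{-u}=(3/2)^m .$$

The expected weight is thus at most $2(m+1)(3/2)^m$. The weight threshold is $2^m(1-s/t_m)\ge2^m/m$. By Markov's inequality, the fraction of patterns that reach it is at most $2m(m+1)(3/4)^m$. This is below $\frac12$ for $m\ge30$. □

**Proof of Corollary 2.** The first claim follows from (A.1). For the second, put $m=d(\mathbf Y)+1$ and $y=|\mathbf Y|$. Then $m>\ell\ge30$, $t_m>2y+2$ and $\log k\le(y+1)m$. We show that $B(N,m)\ge k$.

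If $y=0$, use (A.1). If $y\ge1$ and $2y+2\le m$, Corollary 1 with $s=2y+1$ gives

$$\log B(N,m)\ge(y+1)m+y(m-2y-1)-1\ge(y+1)m.$$

If $2y+2>m$, Corollary 1 with $s=m-1$ gives $\log B(N,m)\ge m^2/2\ge\ell^2/2$. □

**Proof of Theorem 3.** Let $X$ have at least $m$ parents, and fix $m$ of them. Replace the parent set of $X$ by any subset of these of size at most $p$. Its complexity falls by at least $(|X|-1)(2^m-2^p)$, and its entropy term rises by at most $(|X|-1)N$. Since $\Delta>0$, the quantity $c(2^m-2^p)-N$ is positive, and the score falls by at least this much.

Let $\mathbf A$ be the first $j$ variables in a topological order of $G$. Then $X\notin\mathbf A$, and no edge enters $\mathbf A$ from outside. We may therefore also substitute any DAG $F$ on $\mathbf A$. Its complexity is at most that of a complete DAG, which is at most $\rho^j-1$.

Let $H(F)$ be the sum of the entropy terms of $F$, and let $H(\mathbf A)$ be $N$ times the joint entropy of $\mathbf A$. By the chain rule, $H(F)\ge H(\mathbf A)$ for every $F$, including the original subgraph. The two replacements together thus change the score by at most

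$$H(F)-H(\mathbf A)-\Delta.\tag{A.2}$$

Now order $\mathbf A$ uniformly at random. Give the variable with $i$ predecessors a uniformly random set of $\max(i-r,0)$ of them as parents. The resulting $F$ has $r+1$ roots, and the position of every other variable is determined by its number of parents. So $F$ is uniform over a set of

$$\frac{j!}{(r+1)!}\prod_{i=r+1}^{j-1}\binom ir$$

DAGs.

We average entropies over subsets, as in Han (1978). Let $\bar H_i$ be the mean of $H(Y|\mathbf V)$ over $Y\in\mathbf A$ and $i$-element sets $\mathbf V\subseteq\mathbf A\setminus\{Y\}$. The chain rule gives $\sum_{i<j}\bar H_i=H(\mathbf A)$. Hence

$$\mathbb E\,H(F)=r\bar H_0+\sum_{i<j-r}\bar H_i\le rN\log\rho+H(\mathbf A).$$

By Markov's inequality, (A.2) is negative for at least a fraction $1-rN\log\rho/\Delta$ of these $F$. Each such $F$ can be combined with each choice of parents for $X$, and the resulting DAGs are distinct. □

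**Proof of Corollary 3.** Note that $d\ge2$. Apply Theorem 3 with $\rho=2$, $m=d+1$, $p=j=d-1$ and $r=0$. Then $\Delta=c2^d+c-N>0$, and $\sum_{i\le p}\binom mi=2^{d+1}-d-2$. □

### A.2. Datasets That Require Many Parents

From now on $N$ is sufficiently large, and we use that $\ell\sim\log N=2c$. Let $h=H/N$ denote unscaled empirical entropy, and let $\mathbf W$ be a set of $m+1$ binary variables. The first construction is the familiar parity example.

**Lemma 1.** *Fix $\varepsilon>0$. If $m\ge1$ and $t_m\le1-\varepsilon$, there is a binary dataset of $N$ examples on which every optimal DAG has a variable with $m$ parents.*

**Proof.** Use each of the $2^m$ even-parity instantiations of $\mathbf W$ either $\lfloor N/2^m\rfloor$ or $\lceil N/2^m\rceil$ times. On any set of at most $m$ variables, every probability is within relative error $2^m/N\le1/c$ of uniform. By the inequality $\mathrm{KL}\le\log(1+\chi^2)$, the entropy of the set is within $2/c^2$ of its size.

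Thus $h(Y|\mathbf V)\ge1-2/c^2$ whenever $|\mathbf V|<m$. Since $m\le2c$, a DAG in which every variable has fewer than $m$ parents scores at least $N(m+1-o(1))$. A DAG with $m$ roots and one common child scores at most $mN+cm+t_mN\le N(m+1-\varepsilon+o(1))$, which is smaller. □

The other two constructions are random. Partition the examples into groups, with group $g$ holding a fraction $w_g$ of them. Give each group an independent, uniformly random instantiation of $\mathbf W$. By symmetry, $\bar h_i=\mathbb E\,h(Y|\mathbf V)$, for $Y\notin\mathbf V$, depends only on $i=|\mathbf V|$. It is nonincreasing in $i$.

A *cell* of $\mathbf V$ is a nonempty class of groups that agree on $\mathbf V$. Its mass is the sum of their weights. If group $g$ lies in a cell of mass $\mu$, we write $\pi_g=w_g/\mu$.

**Lemma 2.** *If $m+1\le2\ell$ and all $w_g\le2\ell^{-8}$, then some outcome satisfies $|h(Y|\mathbf V)-\bar h_{|\mathbf V|}|\le2\ell^{-2}$ for all families $Y\mathbf V$ within $\mathbf W$.*

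**Proof.** Fix $\mathbf V\subseteq\mathbf W$. Mixing a distribution $Q$ with a point mass of weight $w$ gives entropy between $(1-w)h(Q)$ and $(1-w)h(Q)+w\log(e/w)$. So changing the instantiation of group $g$ changes $h(\mathbf V)$ by at most $b_g=w_g\log(eN)$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(|h(\mathbf V)-\mathbb E\,h(\mathbf V)|\ge\ell^{-2}\big)\le2\exp\Big(-2\ell^{-4}\Big/\sum_g b_g^2\Big)\le2\exp\big(-\ell^4/\log^2(eN)\big).$$

Take a union bound over the at most $2^{2\ell}$ sets $\mathbf V$. Each conditional entropy is a difference of two joint entropies. □

**Lemma 3.** *Let $t=t_m\in[\frac12,\,0.9\ell]$ and $\sigma=\lfloor t(1+13/\sqrt\ell)\rfloor$. Some dataset of $N$ examples has a DAG $G$ in which a variable has $m$ parents, and*

$$\log\operatorname{rank}(G)\le\phi(m,\sigma)+O\big(t\sqrt\ell\,\log^2\ell\big).$$

**Proof.** *The dataset.* Let $b=\lfloor\ell-\frac12\log\ell\rfloor$, $q=2^b$ and $\theta=cq/N$. Then $\frac1{2\sqrt\ell}<\theta\le\frac1{\sqrt\ell}$ and $0<m-b=O(\log\ell)$. Use $q$ groups whose sizes differ by at most one, so that $w_g\le1.1/q$. Choose an outcome as in Lemma 2. Add a $q$-valued variable $Z$ that names the group, so that $Z$ determines $\mathbf W$.

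*Its entropies.* Write the value of $Y$ in group $g$ as $y_g=\pm1$. The binary entropy of $x$ is at least $4x(1-x)$. So the entropy of $Y$ within a cell of $\mathbf V$ is at least $1-(\sum\pi_gy_g)^2$, which has mean $1-\sum\pi_g^2$ over the signs. For a cell of mass $\mu$, we have $\mu\sum\pi_g^2=\sum w_g\pi_g\le1.1/q$. Therefore

$$\bar h_i\ge1-\frac{1.1}q\,\mathbb E[\text{number of cells}].$$

There are at most $2^i$ cells. For $i=b$, their expected number is $q(1-(1-1/q)^q)\le3q/4$. By Lemma 2 and the monotonicity of $\bar h_i$,

$$h(Y|\mathbf V)\ge1-\theta\ \text{ if }|\mathbf V|\le b-\log\ell,\qquad h(Y|\mathbf V)\ge2\theta\ \text{ if }|\mathbf V|\le b.\tag{A.3}$$

For $|\mathbf V|=m$, a given group shares its cell with probability at most $q2^{-m}=\theta/t\le2\theta$. Cells with one group contribute no entropy. So $\bar h_m\le2\theta$, and $h(Y|\mathbf V)\le3\theta$.

*The DAG.* In $G$, let $Z$ be the only parent of $m$ variables of $\mathbf W$, and let these be the parents of the remaining one. Then

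$$\mathsf{MDL}(G)/N\le h(Z)+(m+1)\theta+t+3\theta.\tag{A.4}$$

*Its competitors.* Let $G'$ score no worse than $G$. Divide $\mathbf W$ into three classes according to $G'$, and measure local scores in units of $N$.

- A *tied* variable has $Z$ as a parent. With $i$ further parents, it scores at least $\theta2^i\ge\theta+\theta i$.
- A *free* variable is not tied and has at most $b-\log\ell$ parents. By (A.3), it scores at least $\theta+(1-2\theta)$.
- Every other variable is *dense*. It scores at least $2\theta$, by (A.3) if it has at most $b$ parents, and by its penalty otherwise.

Suppose there are $f$ free variables, $v$ dense variables, and $u$ edges from $\mathbf W$ into tied variables. Let $\mathbf P$ be the parents of $Z$, and let $z=|\mathbf P|$. The local score of $Z$ is at least $h(Z)-z+\theta2^{z-1}$. Comparing with (A.4),

$$(1-2\theta)f-z+\theta\,(2^{z-1}+u+v)\le t+3\theta.\tag{A.5}$$

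Since $z\le m+1$, this gives $\theta2^{z-1}=O(\ell)$, and so $z=O(\log\ell)$. It then gives $f\le(0.9+o(1))\ell$.

We claim that every proper ancestor of $Z$ is free. None is tied, by acyclicity. If some were dense, the first of them in a topological order would have more than $b-\log\ell=(1-o(1))\ell$ parents, all free. This contradicts the bound on $f$.

Let $\mathbf S$ be the free variables outside $\mathbf P$, so that $|\mathbf S|=f-z$. Using $2z-2^{z-1}\le2$ for integers $z\ge0$ in (A.5), we get

$$(1-2\theta)|\mathbf S|+\theta(u+v)\le t+5\theta.$$

Hence $|\mathbf S|\le\sigma\le m$ and $u+v=O(t\sqrt\ell)$.

*Counting.* The DAG $G'$ is determined by four items.

1. The free variables in a topological order, with the members of $\mathbf P$ marked. There are $2^{O((t+\log\ell)\log\ell)}$ choices.
2. The dense variables and their parent sets. Each such set omits only $O(\log\ell)$ variables, so there are $2^{O(t\sqrt\ell\log^2\ell)}$ choices.
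3. The $u$ edges from $\mathbf W$ into tied variables. There are $2^{O(t\sqrt\ell\log\ell)}$ choices.
4. The edges into free variables. By the claim, each has an endpoint in $\mathbf S$ or both endpoints in $\mathbf P$. Item 1 fixes the direction of any such edge. So there are at most $2^{\phi(m,\sigma)+z^2}$ choices.

Multiplying these numbers proves the lemma. □

**Lemma 4.** *Let $t=t_m\in[1,\ell/32]$. Some binary dataset of $N$ examples has a DAG $G$ in which a variable has $m$ parents, and $\log\operatorname{rank}(G)=O\big(t\ell\log(2+\ell/t)\big)$.*

**Proof.** *The dataset.* Note that $N2^{-m}=c/t\ge16$. Put $i_0=\lceil8\log\ell\rceil$. For each level $i$ with $i_0\le i<m$, form $\lfloor2^i/(4m)\rfloor$ groups of $\lceil N2^{-i}\rceil$ examples each. These groups have weights in $[2^{-i},2^{1-i}]$, and each level has total mass in $[\frac1{8m},\frac1{2m}]$. At least $N/2$ examples remain, and each of them forms a singleton group. Choose an outcome as in Lemma 2.

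*Its entropies.* We show that, for an absolute constant $\gamma>0$,

$$\bar h_i-\bar h_{i+1}\ge\gamma/m\qquad(i_0\le i<m).\tag{A.6}$$

The left side is the expected mutual information of two variables $Y,Y'$ given a set $\mathbf V$ of $i$ others. Code their values as signs. Within a cell of $\mathbf V$, their covariance is

$$\sum_g\pi_g(1-\pi_g)\,y_gy'_g-\sum_{g\ne g'}\pi_g\pi_{g'}\,y_gy'_{g'}.$$

The products $y_gy'_{g'}$ are orthonormal random variables. So the squared covariance has mean at least $\sum_g\pi_g^2(1-\pi_g)^2$. By Pinsker's inequality, the mutual information within the cell is at least half the squared covariance. Weighting cells by their masses gives

$$\bar h_i-\bar h_{i+1}\ge\tfrac12\sum_gw_g\,\mathbb E\big[\pi_g(1-\pi_g)^2\big].$$

Fix a group $g$ of level $i$, and let $R$ be the mass of the other groups in its cell. By Markov's inequality, $R>2^{2-i}$ with probability at most $\frac14$. The number of singleton groups in the cell is binomial with mean at least $N2^{-i-1}\ge16$. By Chebyshev's inequality, $R<2^{-i-2}$ with probability at most $\frac14$.

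With probability at least $\frac12$, then, $\pi_g\in[\frac15,\frac89]$ and $\pi_g(1-\pi_g)^2\ge\frac1{405}$. Summing over the groups of level $i$ proves (A.6).

*The DAG and its competitors.* Let $G$ be a complete DAG on $\mathbf W$, so that $\mathsf{MDL}(G)/N\le h(\mathbf W)+2t$. Let $G'$ score no worse, and fix a topological order of $G'$. Suppose the variable with $i$ predecessors has $d_i$ parents. The chain rule and Lemma 2 give

$$\sum_{i=0}^m(\bar h_{d_i}-\bar h_i)\le2t+4(m+1)\ell^{-2}\le3t.$$

Every term is nonnegative. For $i\ge2i_0$, (A.6) shows that the term is at least

$$\frac\gamma m\big(i-\max(d_i,i_0)\big)\ge\frac{\gamma}{2m}(i-d_i).$$

So $G'$ is a complete DAG with at most $M=2i_0^2+6tm/\gamma=O(t\ell)$ edges removed.

*Counting.* A complete DAG on $\mathbf W$ has $Q\le\ell^2$ edges. For $0<x\le1$, we have $\sum_{u\le M}\binom Qu\le x^{-M}(1+x)^Q$. Taking $x=t/\ell$,

$$\log\operatorname{rank}(G)\le\log\big((m+1)!\big)+M\log(\ell/t)+t\ell\log e.$$

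Each term is $O(t\ell\log(2+\ell/t))$. For the first, use $\log(2+\ell)\le(1+\log t)\log(2+\ell/t)$. □

### A.3. Optimality

We use two further observations. First, if $t_m\ge1.5\ell$, then $m+1=\ell+\log t_m+1\le0.9\,t_m$. Corollary 1 with $s=m+1$ gives

$$B(N,m)\ge\tfrac12a_{m+1}\ge a_m\quad\text{whenever }t_m\ge1.5\ell.\tag{A.7}$$

Second, if $k\ge a_n$, then a $k$-best list over $n$ binary variables contains the complete DAGs. So

$$d^*(N,k)\ge d_\rho^*(N,k)\ge n-1\quad\text{whenever }k\ge a_n.\tag{A.8}$$

**Proof of Theorem 4.** Theorem 2 gives $d^*\le D$. Put $m=D(N,k)$ and $T=t_m$, so that $k>B(N,m)$. Since $B(N,m')=0$ when $t_{m'}\le1$, we have $m\ge\lfloor\ell\rfloor$. There are four cases.

*Case 1: $T\ge1.5\ell$.* By (A.7) and (A.8), $d^*\ge m-1$.

*Case 2: $2^{1+\delta}\le T<1.5\ell$.* Apply Lemma 3 with $m-1$ parents, so that $t=T/2$ and $\sigma\le0.51T\le0.8m$. Let $s=\min\{m,\lfloor(1-\frac1m)T\rfloor\}$. Then $s-\sigma\ge T/7$, as follows.

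- If $s=m$, then $s>2T/3$.
- If $s<m$ and $T<3.9$, then $s\ge2$ and $\sigma\le1$.
- If $s<m$ and $T\ge3.9$, then $s-\sigma\ge0.48T-1\ge T/7$.

Consequently,

$$\phi(m,s)-\phi(m-1,\sigma)\ge(s-\sigma)\Big(m-\frac{s+\sigma-1}2\Big)\ge\frac{Tm}{70}.$$

This exceeds the error term of Lemma 3 by more than 1. By Corollary 1, the DAG of that lemma has rank at most $2^{\phi(m,s)-1}\le B(N,m)<k$. Hence $d^*\ge m-1$.

*Case 3: $T\le2^{1-\delta}$.* Lemma 1 with $m-1$ parents gives $d^*\ge m-1$, since every $k$-best list contains an optimal DAG.

*Case 4: $2^{1-\delta}<T<2^{1+\delta}$.* Lemma 1 with $m-2$ parents gives $d^*\ge m-2$. This case requires $|\ell-(m-1)|<\delta$.

This proves parts 1 and 2.

For part 3, let $s=\lceil\kappa\rceil$. For $m=\lfloor\ell+\log(s+\delta)\rfloor+1$, we have $t_m>s+\delta$. Corollary 1 gives $B(N,m)\ge N^{s-o(1)}\ge k$, so $D(N,k)<m$.

For $m=\lfloor\ell+\log(s-\delta)\rfloor$, we have $(s-\delta)/2<t_m\le s-\delta$. If $s=1$, Lemma 1 applies. Otherwise, Lemma 3 applies with $\sigma\le s-1$, and gives a DAG of rank at most $N^{s-1+o(1)}\le k$. In both cases $d^*\ge m$. □

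**Proof of Theorem 5.** We prove both formulas together. Put $x=(\log k)/\ell$.

- For $d=d^*$, let $\Psi(t)=t\ell$ and $\tau=x$.
- For $d=d_\rho^*$, let $\Psi(t)=t\ell\log(2+\ell/t)$ and $\tau=x/\log(2+\ell/x)$.

We must show that $d=\max\{\ell+\log(1+\tau),\nu(k)\}+O(1)$. In both settings,

$$\log k\le\Psi(\tau)\le2\log k,\qquad\Psi(At)\ge\frac{A}{1+\log A}\,\Psi(t)\quad(A\ge1).\tag{A.9}$$

In the second setting, these follow from $2+y\le2+y\log(2+y)\le(2+y)^2$ and from $\log(2+y)\le(1+\log A)\log(2+y/A)$, for $y>0$.

Let $n$ be largest with $a_n\le k$. The estimate of $a_n$ in Section 2.1 gives $\sqrt{2\log a_n}=n+\log n+O(1)$. Hence $n=\nu(k)+O(1)$.

There is a constant $C$ for which the following hold, with $t=t_m$.

(a) If $C\le t\le1.5\ell$, every DAG with a family of at least $m$ parents is beaten by at least $2^{\Psi(t)/C}$ DAGs.

(b) If $1\le t\le\ell/C$, some dataset of the given type has a DAG of rank at most $2^{C\Psi(t)}$ with a family of $m$ parents.

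Statement (b) follows from Lemmas 3 and 4. For (a) in the first setting, use Corollary 1 with $s=\lfloor t/2\rfloor$, noting that $\phi(m,s)\ge sm/2$.

For (a) in the second setting, use Theorem 3 with $p=0$, $j=\lfloor(m-2)/\log\rho\rfloor$ and $r=\lfloor t/(8\log\rho)\rfloor$. Then $1\le r\le j/4$ and $\Delta\ge tN/2$, so the first factor in that theorem is at least $\frac34$. For each of the $\lfloor j/2\rfloor$ indices $i$ with $j/2\le i<j$,

$$\binom ir\ge\Big(\frac j{2r}\Big)^r\ge\max(2,\ell/t)^r\ge(2+\ell/t)^{r/2}.$$

The logarithm of the count is therefore $\Omega(\Psi(t))$, as required.

Now fix $A\ge C$ such that $A'/(1+\log A')\ge2C$ for all $A'\ge A$.

*Upper bound.* Let $m$ be least with $t_m\ge A(1+\tau)$, so that $m=\ell+\log(1+\tau)+O(1)$. If $t_m\le1.5\ell$, then (a) and (A.9) give $d<m$. Otherwise, (A.7) and Theorem 2 give $d<\max(m,n+1)$.

*Lower bound.* By (A.8), $d\ge\nu(k)-O(1)$. It remains to show that $d\ge\ell+\log(1+\tau)-O(1)$.

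If $\tau<2A$, this follows from Lemma 1 with $m=\lfloor\ell\rfloor-1$.

If $2A\le\tau\le\ell$, let $m$ be largest with $t_m\le\tau/A$. Then $1\le t_m\le\ell/C$, and (A.9) gives $C\Psi(t_m)\le\Psi(\tau)/2\le\log k$. By (b), $d\ge m=\ell+\log(1+\tau)-O(1)$.

If $\tau>\ell$, then $\log k>\ell^2$. In this case

$$\ell+\log(1+\tau)\le\sqrt{\log k}+\log(1+\log k)\le\nu(k)+O(1),$$

so the bound from (A.8) suffices. □
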